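# The Price of Replacing Normalization by a Schedule in Sharpness-Aware Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Ahn and Sra (2023) showed that normalization keeps Sharpness-Aware Minimization (SAM) stable and lets it drift along a manifold of minima, while un-normalized SAM (USAM) with a constant radius stops or diverges. But SAM is itself USAM with a time-varying radius. We ask whether a sequence of radii chosen in advance can do the same job. The answer is a square-root law. A stable schedule can keep drifting at every curvature in an interval, but its average drift after $T$ steps is then $O(\sqrt T)$, against $\Theta(T)$ for SAM, and this rate is attained. On the single-neuron network, the gap lasts long enough for SAM to cover a constant distance. Schedules that stop at some curvatures also lose a polynomial factor, by an argument related to a problem of Erdős on products of linear factors. Both obstructions depend on the sign of the radius: an explicit schedule of negative radii matches SAM on the single-neuron network up to a logarithmic factor.

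## 1 Introduction

For a loss $\mathcal L$, a learning rate $\eta$ and a radius $\rho$, SAM (Foret et al., 2021) iterates

$$w_{t+1}=w_t-\eta\nabla\mathcal L\Big(w_t+\rho\frac{\nabla\mathcal L(w_t)}{\|\nabla\mathcal L(w_t)\|}\Big).\tag{1}$$

Near a manifold of minimizers, the iterates bounce across the manifold and slowly move toward its flatter points (Bartlett et al., 2023; Wen et al., 2023). Dai et al. (2023) traced both this drift and the stability of SAM to the denominator in (1). They compared SAM with

$$w_{t+1}=w_t-\eta\nabla\mathcal L\big(w_t+\rho_t\nabla\mathcal L(w_t)\big)\tag{2}$$

for constant $\rho_t$. We call (2) USAM, and we call a sequence $(\rho_t)$ fixed before the run a *schedule*.

Every run of SAM is a run of (2), with $\rho_t=\rho/\|\nabla\mathcal L(w_t)\|$. Normalization therefore makes two changes at once: the radius varies, and it responds to the iterate. A comparison with constant radii cannot tell which change matters. This leads to the question of the paper:

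> ***Can a schedule of radii give USAM the stability and the drift that normalization gives SAM?***

### 1.1 Motivating Examples and Our Contributions

Consider a valley with curvature $\lambda$ in its sharp direction. To first order, a step of (2) multiplies the signed distance to the valley floor by $1-\eta\lambda-\eta\rho_t\lambda^2$. Drift continues only while this distance stays away from zero.

1. **One radius serves one curvature.** The radius $(2-\eta\lambda)/(\eta\lambda^2)$ makes the multiplier $-1$, so USAM bounces as SAM does. The bounce dies out at any smaller curvature and grows at any larger one.

2. **Several radii can serve many curvatures in turn.** Mixing radii gives a product of multipliers that peaks at a chosen curvature. Changing the mixture moves the peak, and so revives bounces that had almost died out. However, the peak narrows with every step.

**Overview of the results.** Table 1 summarizes the rates.

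1. Section 2 shows that the second example is optimal among stable schedules that never stop exactly, and that its drift is of order $\sqrt T$. It then bounds every schedule of nonnegative radii.
2. Section 3 proves the square-root law for the exact dynamics of the single-neuron network, up to the time SAM needs to move a constant distance.
3. Section 4 removes the obstruction by allowing negative radii.

| Choice of radii | Drift after $T$ steps | Result |
|---|---|---|
| Best stable, persistent schedule with $\rho_t\ge0$ | $\Theta(\sqrt T)$ | Theorems 2 and 4 |
| Any stable schedule with $\rho_t\ge0$ | $O(T^{1-c_0})$ | Theorem 3 |
| One stable schedule with $\rho_t<0$ | $\Omega(T/\log^2T)$ | Theorem 5 |
| Normalization (SAM) | $\Theta(T)$ | Theorem 4 |

*Table 1: Drift in units of the initial excess loss. The upper bounds concern a typical curvature in an interval.*

**Consequences for tuning.** The upper bounds allow the schedule to depend on the loss, the horizon and the initial distance to the valley floor. Only the exact curvature at the starting point is withheld. Thus the advantage of normalization over other ascent steps survives even when every radius is tuned separately.

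### 1.2 Related Work

**Drift of SAM.** Bartlett et al. (2023) and Wen et al. (2023) identified the third-order term that moves SAM toward flat minima. Proposition 1 applies their Taylor expansion to (2). The closest work is Dai et al. (2023). They prove that SAM drifts on the single-neuron network of Ahn et al. (2023), and that USAM with a small constant radius travels a bounded distance. Theorem 2 shows that bounded drift does not extend to stable schedules, and gives the rate that replaces it.

**Un-normalized and variable radii.** USAM is due to Andriushchenko and Flammarion (2022). Its stability threshold appears in Agarwala and Dauphin (2023) and Dai et al. (2023), and the counterpart for SAM in Long and Bartlett (2024). Khanh et al. (2024) and Adly and Le (2026) study varying or vanishing perturbations in order to obtain convergence to stationary points. We instead ask how much drift any schedule can sustain.

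**Step-size schedules.** Designing a schedule through the zeros of a polynomial goes back to Chebyshev iteration (Young, 1953). The order of the steps controls the intermediate iterates (Lebedev and Finogenov, 1971; Agarwal et al., 2021). That literature wants the partial products to become small. Drift needs them to stay bounded without becoming small.

**A problem of Erdős.** For points $z_i$ on the unit circle, Erdős asked whether the products $\prod_{i\le n}(z-z_i)$ can stay uniformly bounded on the circle. Wagner (1980) showed that they cannot. Beck (1991) showed that one of the first $N$ products has maximum at least $N^c$. A lower bound on the largest product, or on the sum of the maxima, allows most of the products to be nearly constant in modulus, and Theorem 3 must exclude this. Its proof compares two times at a matching spatial scale, in the spirit of Schmidt (1972). It also decomposes entropy over scales, as in Hochman and Shmerkin (2012).

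## 2 Role of Feedback for Drifting at Every Curvature

Fix $\eta>0$ and an interval of curvatures $J=[\alpha,\beta]$ with $0<\alpha<\beta<1/\eta$. Radii are nonnegative until Section 4.

The letters $c,K$ denote positive constants that may change from line to line. They depend only on $\eta$, the intervals involved, the stability constant $M$ below and the function $\ell$ of Section 3.

### 2.1 Quadratic Losses and the Drift Coefficient

On the loss $\lambda x^2/2$, the iterate of (2) is $p_t(\lambda)x_0$ and the ascent point is $q_t(\lambda)x_0$, where

$$f_\rho(\lambda)=1-\eta\lambda-\eta\rho\lambda^2,\qquad p_t=\prod_{s<t}f_{\rho_s},\qquad q_t=(1+\rho_t\lambda)p_t=\frac{p_t-p_{t+1}}{\eta\lambda}.$$

Define the *drift coefficient* $D_T(\lambda)=\sum_{t<T}q_t(\lambda)^2$. On $J$ it satisfies

$$\sum_{t<T}p_t^2\le D_T\le \frac{4}{(\eta\alpha)^2}\sum_{t\le T}p_t^2.\tag{3}$$

The same coefficient governs the drift in any smooth valley.

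**Proposition 1 (Drift Coefficient).** *Let $\mathcal L$ be smooth, and let its minimizers form a smooth manifold $\Gamma$ near $w^\star\in\Gamma$. Let $\pi$ be the nearest-point map onto $\Gamma$, and let $\Pi$ be the orthogonal projection onto the tangent space at $w^\star$. Suppose $\nabla^2\mathcal L(w^\star)v=\lambda v$, with $\lambda>0$ and $\|v\|=1$. For a fixed schedule and horizon, USAM started at $w^\star+\varepsilon v$ satisfies*

$$\pi(w_T)-w^\star=-\frac\eta2\,\varepsilon^2D_T(\lambda)\,\Pi\nabla^3\mathcal L(w^\star)[v,v]+O(\varepsilon^3).$$

If $\lambda$ is a simple eigenvalue, then $\Pi\nabla^3\mathcal L(w^\star)[v,v]$ is its gradient along $\Gamma$. So the loss sets the direction of the drift, and the schedule sets its size. The proof is in Appendix A.

The two roles of normalization suggest two requirements on a schedule.

- It is **$M$-stable** on $J$ if $|p_t(\lambda)|\le M$ for all $t$ and all $\lambda\in J$. It is *stable* if this holds for some $M$.
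- It is **persistent** on $J$ if no $p_t$ vanishes on $J$.

If $p_t(\lambda)=0$, the iterate has landed exactly on the minimum, and $D_T(\lambda)$ never grows again. Hence any schedule with $D_T(\lambda)\to\infty$ for every $\lambda\in J$ is persistent.

### 2.2 The Square-Root Law

**Theorem 2 (Square-Root Law).**

1. **Upper bound.** *Every schedule that is $M$-stable and persistent on $J$ satisfies $\int_JD_T(\lambda)\,d\lambda\le K\sqrt T$ for all $T\ge1$.*
2. **Matching schedule.** *If $\beta<\sqrt2\,\alpha$, there is a stable and persistent schedule, taking only three values, with $D_T(\lambda)\ge c\sqrt T$ for all $\lambda\in J$ and all $T\ge1$.*

*Proof Sketch.* For $\rho\ge0$, all zeros $\zeta$ of $f_\rho$ are real, and one lies in $(0,1/\eta]$. Therefore

$$-(\log|f_\rho|)''(\lambda)=\sum_\zeta(\lambda-\zeta)^{-2}\ge\eta^2\tag{4}$$

at each $\lambda\in J$ that is not a zero. Every step thus makes $\log|p_t|$ more concave. After $t$ steps, $|p_t|$ is appreciable only on a window of width $O(t^{-1/2})$, and summing over $t$ gives the upper bound.

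For the construction, three radii suffice to control the height and the position of the window. We sweep the window back and forth across $J$, periodically in $\log t$. Appendix B gives the full proof. ∎

### 2.3 Generalizing to Arbitrary Schedules

A schedule might give up some curvatures by placing zeros inside $J$. Then $\log|p_t|$ is no longer concave on $J$. Like a Chebyshev polynomial, $p_t$ can be comparable to its maximum on most of the interval. The next result shows that this happens too rarely to give linear drift. It assumes neither stability nor persistence.

**Theorem 3 (Arbitrary Schedules).** *There is an absolute constant $c_0>0$ such that, for every schedule of nonnegative radii and every $T\ge1$,*

$$\int_J\frac{D_T(\lambda)}{\max_{t\le T}p_t(\lambda)^2}\,d\lambda\le K\,T^{1-c_0}.$$

*In particular, for almost every $\lambda\in J$, either $p_t(\lambda)$ is unbounded or $D_T(\lambda)=O(T^{1-c_0/2})$.*

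By Proposition 1, the integrand measures the distance drifted per unit of peak excess loss, in the limit $\varepsilon\to0$. The theorem is therefore a direct trade-off between drift and stability.

*Proof Sketch.* Suppose that $|p_t|/\max_{s\le T}|p_s|$ has integral at least $T^{-c_0}$. An entropy bound shows that its mass is then spread evenly at most scales. For two distinct times, however, (4) identifies a scale at which the two masses cannot both be spread evenly. This lets us encode a time by its few uneven scales, and there are too few codes for most times. Appendix C gives the full proof. ∎

## 3 Role of Feedback on the Time Scale of SAM

Proposition 1 fixes $T$ and lets $\varepsilon\to0$. SAM with a radius of order $\varepsilon$ needs about $\varepsilon^{-2}$ steps to move a constant distance. We now show that the square-root law holds over such horizons.

### 3.1 Toy Model: Single-Neuron Linear Network

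Following Ahn et al. (2023) and Dai et al. (2023), take

$$\mathcal L(x,y)=\ell(xy),$$

where $\ell$ is even, is $C^4$ near zero, and has $\ell''(0)=1$. Examples are $\sqrt{1+s^2}$ and $s^2/2$. The points $(0,y)$ are minimizers with sharpness $y^2$. We start from $(x_0,y_0)=(\varepsilon,\sqrt{\lambda_0})$ and measure drift by the decrease of $\lambda_t=y_t^2$.

**Theorem 4 (Single-Neuron Networks).** *Let $J'$ be a compact interval in the interior of $J$. There is $c_1>0$ such that the following holds whenever $\varepsilon>0$, $A\ge1$, $T\ge1$ and $A\varepsilon^2T\le c_1$.*

1. **SAM.** *With $\rho=\varepsilon/(\eta\alpha)$, every $\lambda_0\in J'$ gives $0<|x_t|\le K\varepsilon$ for $t\le T$, and*
$$c\,\varepsilon^2T\le\lambda_0-\lambda_T\le K\varepsilon^2T.$$
2. **USAM.** *Take any schedule that is $M$-stable and persistent on $J$. For all $\lambda_0\in J'$ outside a set of measure at most $K/A$, we have $|x_t|\le K\varepsilon$ for $t\le T$, and*
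$$0\le\lambda_0-\lambda_T\le KA\,\varepsilon^2\sqrt T.$$
3. **Tightness.** *For the schedule of Theorem 2, the same starting points satisfy $\lambda_0-\lambda_T\ge c\,\varepsilon^2\sqrt T$.*

For example, fix a small $\tau>0$, and take $T=\lfloor\tau\varepsilon^{-2}\rfloor$ and $A=c_1/\tau$. SAM lowers the sharpness by $\Theta(\tau)$ from every starting point. From all but an $O(\tau)$ fraction of starting points, USAM lowers it by $O(\varepsilon/\sqrt\tau)$, which vanishes with $\varepsilon$. The proof is in Appendix D.

### 3.2 Technical Distinctions Between SAM and Scheduled USAM

SAM uses the effective radius $\rho/\|\nabla\mathcal L(w_t)\|$, so runs at different curvatures receive different radii and all keep bouncing. A schedule applies one polynomial to every run. If it is persistent, it can sustain only a shrinking window of curvatures at a time.

The exact dynamics add one complication. Drift changes the curvature, so a run might follow the moving window and stay inside it. The proof rules this out by comparing two lengths. A typical run moves by about $\varepsilon^2\sqrt T$, while the window has width about $T^{-1/2}$. The first is smaller than the second as long as $\varepsilon^2T$ is small.

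## 4 Case Study: Schedules with Negative Radii

Inequality (4) uses that the zeros of $f_\rho$ are real. They become complex when $\rho<-\eta/4$. In that range, (2) is an extragradient step (Korpelevich, 1976) with a separate look-ahead length. Such steps avoid both upper bounds.

For even $n$, define a *block of length $n$* by the radii

$$\rho=-\frac{\eta}{2-2\cos\varphi},\qquad \varphi\in(0,\pi),\quad\cos(n\varphi)=\tfrac12,\tag{5}$$

taken in decreasing order of $\varphi$. The schedule runs blocks of lengths $n_k=2\lceil\log^2(k+1)\rceil$ for $k=1,2,\dots$. It depends only on $\eta$.

**Theorem 5 (Negative Radii).** *This schedule has the following properties.*

1. **Stability.** *For all $t$ and all $\lambda\in[0,2/\eta]$, we have $0\le p_t(\lambda)\le1$.*
2. **Drift.** *On the single-neuron network, fix any $0<\lambda_*<\lambda_0<2/\eta$, and let $\varepsilon$ be small enough. For $t\ge1$, up to the first time that $\lambda_t\le\lambda_*$,*
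$$|x_t|\le K\varepsilon,\qquad \lambda_0-\lambda_t\ge \frac{c\,\varepsilon^2t}{\log^2(t+1)}.$$
*Hence the sharpness reaches $\lambda_*$ within $O(\varepsilon^{-2}\log^2(1/\varepsilon))$ steps.*

With $z=1-\eta\lambda$, the multipliers of one block have product $1-z^n+z^{2n}$. This is exponentially close to $1$, uniformly on compact subsets of $(0,2/\eta)$. Each block therefore produces some drift and then restores the distance to the valley floor, without measuring it. Appendix E gives the proof.

**Remark (Noise).** Any schedule with unbounded drift is sensitive to noise, whatever the signs of its radii. Suppose $D_T(\lambda)\to\infty$, and add independent centered noise of variance $\sigma^2>0$ to each step on $\lambda x^2/2$. Then

$$\operatorname{Var}x_T=\sigma^2p_T^2B_T,\qquad B_T=\sum_{s=1}^Tp_s^{-2}.$$

If $p_T^2B_T\le C$ for all $T$, then $B_T-B_{T-1}\ge B_T/C$. So $B_T$ grows geometrically and $p_T^2\le C/B_T$ is summable, which contradicts $D_T\to\infty$. The variance is therefore unbounded. Under the same noise SAM has bounded variance, because its update is a contraction plus a bounded term.

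## 5 Conclusion

Varying the radius is enough to combine stability with unbounded drift. For ascent steps, the speed of SAM also requires feedback. Among stable schedules that keep drifting at every curvature, losing feedback turns $T$ into $\sqrt T$.

Two questions remain open here. Without persistence, we place the best exponent only between $1/2$ and $1-c_0$, with a very small $c_0$, and only for the drift coefficient. Also, Theorem 4 ends at $T=c_1\varepsilon^{-2}$. Over longer horizons the changing curvature can supply feedback of its own, as it does at the edge of stability (Damian et al., 2023), and we do not determine how far a schedule can exploit this.

# Appendix

## A Omitted Proof for the Drift Coefficient

*Proof of Proposition 1.* Let $\tilde w_t$ be the ascent point. Linearizing (2) at its fixed point $w^\star$ gives

$$w_t=w^\star+\varepsilon p_tv+O(\varepsilon^2),\qquad \tilde w_t=w^\star+\varepsilon q_tv+O(\varepsilon^2).$$

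The gradient vanishes on $\Gamma$, so the Hessian at a point of $\Gamma$ annihilates the tangent space there. In particular $v$ is normal to $\Gamma$, and $\bar w_t:=\pi(w_t)=w^\star+O(\varepsilon^2)$.

Let $\Pi_t$ be the tangent projection at $\bar w_t$. We have $\Pi_t(w_t-\bar w_t)=0$ and $\Pi_t\nabla^2\mathcal L(\bar w_t)=0$. Expanding the gradient at $\bar w_t$ gives

$$\tau_t:=\Pi_t(w_{t+1}-\bar w_t)=-\eta\,\Pi_t\nabla\mathcal L(\tilde w_t)=-\frac\eta2\varepsilon^2q_t^2\,\Pi\nabla^3\mathcal L(w^\star)[v,v]+O(\varepsilon^3).$$

Write $w_{t+1}=\bar w_t+n+\tau_t$, where $n=O(\varepsilon)$ is normal at $\bar w_t$. Then $\pi(\bar w_t+n)=\bar w_t$, and the derivative of $\pi$ at $\bar w_t+n$ is $\Pi_t+O(\varepsilon)$. Hence $\bar w_{t+1}=\bar w_t+\tau_t+O(\varepsilon^3)$. Summing over $t<T$ proves the claim. ∎

## B Omitted Proof of the Square-Root Law

### B.1 Upper Bound

For an $M$-stable and persistent schedule, set

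$$Z_t=\log M-\log|p_t|.$$

This function is smooth and nonnegative on $J$, and $Z_t''\ge\eta^2t$ by (4). If $\xi_t$ minimizes it on $J$, then $Z_t(\lambda)\ge\eta^2t(\lambda-\xi_t)^2/2$. This also holds when $\xi_t$ is an endpoint. Thus, for $a>0$ and $t\ge1$,

$$\int_Je^{-aZ_t}\,d\lambda\le\sqrt{\frac{2\pi}{a\eta^2t}}.\tag{6}$$

Since $p_t^2=M^2e^{-2Z_t}$, summing (6) and using (3) proves Theorem 2(1). ∎

### B.2 A Matching Schedule with Three Radii

**The radii.** Let $R_0=0$ and $R_1=(2-\eta\beta)/(\eta\beta^2)$, and let $R_2$ be large. Write $g_i=\log|f_{R_i}|$.

The function $f_{R_1}$ decreases on $J$, with $f_{R_1}(\beta)=-1$ and $f_{R_1}(\alpha)\le1-2\alpha^2/\beta^2<0$. Hence on $J$,

$$g_0<0,\quad g_0'<0,\qquad g_1\le0,\quad g_1'>0.$$

As $R_2\to\infty$, we have $g_2\to\infty$ and $g_2'\to2/\lambda$, uniformly on $J$. None of the three multipliers vanishes on $J$, so every schedule built from them is persistent.

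For $m\in J$, consider the points $v_i=(g_i(m),g_i'(m))$ in the plane. The point $v_0$ lies below the horizontal axis, and $v_1,v_2$ lie above it. The segment $v_0v_1$ crosses the axis strictly to the left of the origin. Fix $R_2$ so large that, for every $m\in J$, the segment $v_0v_2$ crosses it strictly to the right.

The origin is then interior to a nondegenerate triangle $v_0v_1v_2$. Its barycentric coordinates $\theta_i(m)$ are smooth and positive on $J$. The function $G_m=\sum_i\theta_i(m)g_i$ is concave by (4), and $G_m(m)=G_m'(m)=0$. Therefore

$$-K(\lambda-m)^2\le G_m(\lambda)\le0\qquad(\lambda,m\in J).\tag{7}$$

**The order of the steps.** For real $t\ge0$, define

$$m(t)=\frac{\alpha+\beta}2+\frac{\beta-\alpha}2\sin\big(\omega\log(1+t)\big),\qquad N_i(t)=t\,\theta_i(m(t)).$$

Since $N_i'(t)=\theta_i(m(t))+O(\omega)$, we can fix $\omega>0$ so small that each $N_i$ is increasing.

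We round these counts greedily, as in the chairman assignment problem (Tijdeman, 1980). Let $n_i(t)$ count the uses of $R_i$ before step $t$. At step $t$, use an index that maximizes $N_i(t+1)-n_i(t)$.

These three numbers sum to $1$, so the chosen one is at least $1/3$. By induction, each deficit $N_i(t)-n_i(t)$ is at least $-2/3$. The deficits sum to zero, so each is at most $4/3$. It follows that

$$\log|p_t(\lambda)|=\sum_in_i(t)g_i(\lambda)=t\,G_{m(t)}(\lambda)+O(1),\tag{8}$$

uniformly in $t$ and $\lambda\in J$. By (7), the schedule is stable.

**The drift.** Fix $\lambda\in J$ and a large $T$. As $1+t$ runs over $[e^{-2\pi/\omega}T/2,\,T/2]$, the sine completes a period. So $m(t_*)=\lambda$ for some $t_*$ in this range. For $t\ge t_*$ we have $|m'(t)|\le K/T$, and hence $|m(t)-\lambda|\le K/\sqrt T$ on $[t_*,t_*+\sqrt T]$. By (7) and (8),

$$|p_t(\lambda)|\ge c\quad\text{for at least }\lfloor\sqrt T\rfloor\text{ integers }t<T.\tag{9}$$

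Now (3) gives $D_T(\lambda)\ge c\sqrt T$. For bounded $T$, use $D_T\ge q_0^2\ge1$. ∎

## C Omitted Proof for Arbitrary Schedules

Let $\nu$ be the uniform probability measure on $J$. For $0\le t\le T$, put

$$F_t=\frac{|p_t|}{\max_{s\le T}|p_s|}\in[0,1],\qquad a_t=\int F_t\,d\nu,\qquad d\mu_t=\frac{F_t}{a_t}\,d\nu.$$

By (3) and $F_t^2\le F_t$, it suffices to prove $\sum_ta_t\le KT^{1-c_0}$. We may assume that $T$ is large.

Divide $J$ into $5^k$ equal *cells of level $k$*. Every cell has positive $\mu_t$-mass, because $F_t$ has finitely many zeros. Set $\kappa=10^{-5}$. Call a cell *$t$-balanced* if each of its five children carries a fraction of its $\mu_t$-mass between $e^{-\kappa}/5$ and $e^\kappa/5$.

Let $n=\lceil2\log T\rceil$. Let $U_t(\lambda)\subseteq\{0,\dots,n-1\}$ be the set of levels at which the cell containing $\lambda$ is not $t$-balanced.

### C.1 A Large Integral Forces Few Unbalanced Levels

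For a cell $I$, let $H_t(I)\ge0$ be the relative entropy of its five mass fractions with respect to the uniform distribution. By Pinsker's inequality, $H_t(I)\ge\kappa_1$ on unbalanced cells, for an absolute constant $\kappa_1>0$. The chain rule and $F_t\le1$ give

$$\sum_{k<n}\ \sum_{I\text{ of level }k}\mu_t(I)H_t(I)=\sum_{I\text{ of level }n}\mu_t(I)\log\frac{\mu_t(I)}{\nu(I)}\le\log\frac1{a_t}.$$

Thus $\int|U_t|\,d\mu_t\le\kappa_1^{-1}\log(1/a_t)$. Set $n_0=2c_0\kappa_1^{-1}\log T$. Markov's inequality and $\nu\ge a_t\mu_t$ give

$$a_t\ge T^{-c_0}\quad\Longrightarrow\quad \nu\{|U_t|\le n_0\}\ge a_t/2.\tag{10}$$

### C.2 Two Times Cannot Both Be Balanced at Their Own Scale

Fix $\lambda\in J$ with $p_T(\lambda)\ne0$. Counting zeros with multiplicity, define

$$V_t=100|J|^2\sum_{p_t(\zeta)=0}(\lambda-\zeta)^{-2}.$$

**Claim.** *If $s<t$, $0\le k<n$ and $25^k<V_t-V_s\le25^{k+1}$, then $k\in U_s(\lambda)\cup U_t(\lambda)$.*

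*Proof.* Let $I$ be the level-$k$ cell containing $\lambda$, and let $\delta=|J|5^{-k}$ be its length. Let $v$ be the sum of $(\lambda-\zeta)^{-2}$ over the zeros of the polynomial $p_t/p_s$. The hypothesis says that

$$\frac1{100}<v\delta^2\le\frac14.$$

Each of these zeros is real, and lies at distance at least $v^{-1/2}\ge2\delta$ from $\lambda$. So $0<|\xi-\zeta|\le\frac32|\lambda-\zeta|$ for every $\xi\in\bar I$. Hence $g=\log|p_t/p_s|$ is smooth on $\bar I$, with $-g''\ge4v/9$.

We have $d\mu_t=(a_s/a_t)e^g\,d\mu_s$ on $I$. By the mean value theorem for integrals, the closure of the $j$th child $I_j$ contains a point $\xi_j$ with

$$\frac{\mu_t(I_j)}{\mu_s(I_j)}=\frac{a_s}{a_t}\,e^{g(\xi_j)}.$$

If $I$ were both $s$-balanced and $t$-balanced, any two of the values $g(\xi_j)$ would differ by at most $4\kappa$. But $g(\xi_3)$ lies above the chord from $\xi_1$ to $\xi_5$ by at least

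$$\frac{2v}9(\xi_3-\xi_1)(\xi_5-\xi_3)\ge\frac{2v}{9}\cdot\frac{\delta^2}{25}>\frac1{11250}>4\kappa.$$

This is a contradiction. ∎

### C.3 Counting the Times

Call $\lambda$ *regular* if it lies at distance at least $T^{-2}$ from every zero of $p_T$. There are at most $2T$ zeros, so the other points have $\nu$-measure at most $K/T$. For regular $\lambda$ and large $T$,

$$V_T\le200|J|^2T^5\le25^n.$$

By (4), $V_{t+1}-V_t\ge100|J|^2\eta^2$. Fix an integer $b>1/(100|J|^2\eta^2)$, and give each time $t$ the code

$$\Big(t\bmod b,\quad U_t(\lambda),\quad\big(\lfloor V_t/25^k\rfloor\bmod26\big)_{k\in U_t(\lambda)}\Big).$$

Suppose that $s<t$ share a code. Then $t-s\ge b$, so $1<V_t-V_s\le25^n$. Choose $k$ with $25^k<V_t-V_s\le25^{k+1}$. By the claim, $k$ belongs to $U_s(\lambda)=U_t(\lambda)$. However, $\lfloor V_t/25^k\rfloor-\lfloor V_s/25^k\rfloor$ lies between $1$ and $25$, so the residues differ. Hence distinct times have distinct codes.

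For regular $\lambda$, it follows that

$$\#\{t:|U_t(\lambda)|\le n_0\}\le b\sum_{j\le n_0}\binom nj26^j\le b\cdot260^{n_0}(1.1)^n.$$

Here $(1.1)^n\le KT^{1/5}$. Choose the absolute constant $c_0\le1/2$ so small that $260^{n_0}\le T^{3/10}$. The count is then at most $K\sqrt T$. Integrating over $\lambda$ and using (10),

$$\sum_{t:\,a_t\ge T^{-c_0}}a_t\le2\int\#\{t:|U_t|\le n_0\}\,d\nu\le K\sqrt T+(T+1)\frac KT.$$

The remaining times contribute at most $(T+1)T^{-c_0}$. This proves the integral bound of Theorem 3.

For the last assertion, apply Markov's inequality and the Borel–Cantelli lemma along $T=2^j$. For almost every $\lambda$, the integrand is at most $T^{1-c_0/2}$ for all large $T$ in this sequence. Since $D_T$ is nondecreasing in $T$, the assertion follows. ∎

## D Omitted Proof for Single-Neuron Linear Networks

### D.1 Basic Properties

The two lemmas below allow radii of either sign. Fix a compact interval $I\subset(0,\infty)$.

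**Lemma 6 (One Step).** *Let $y>0$ and $\lambda=y^2\in I$, and suppose that $h=(1+|\rho|)|x|$ is small enough. One USAM step with radius $\rho$ gives $0<y^+\le y$ and*

$$x^+=f_\rho(\lambda)x+O(h^3),\qquad\lambda-\lambda^+=2\eta\lambda(1+\rho\lambda)^2x^2+O(h^4).$$

*The smallness threshold and the implied constants do not depend on $\rho$.*

*Proof.* Evenness gives $\ell'(s)=s(1+O(s^2))$. The ascent point is therefore

$$\tilde x=x+\rho\ell'(xy)y=(1+\rho\lambda)x+O(h^3),\qquad\tilde y=y+\rho\ell'(xy)x=y(1+O(h^2)).$$

Thus $\ell'(\tilde x\tilde y)=\tilde xy(1+O(h^2))$. Substituting into the update gives

$$x^+=x-\eta\lambda\tilde x(1+O(h^2)),\qquad y^+=y\big(1-\eta\tilde x^2(1+O(h^2))\big),$$

and the claims follow. ∎

To compare a trajectory with its linear prediction, set

$$h_t=(1+|\rho_t|)|x_t|,\qquad b_t=\log\Big|\frac{x_t}{x_0\,p_t(\lambda_t)}\Big|.$$

**Lemma 7 (Tracking).** *Suppose that $|f_{\rho_s}|\ge c(1+|\rho_s|)$ on $I$ for every $s$. If $x_t\ne0$, $y_t>0$ and $\lambda_t\in I$, then*

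$$h_t\le Ke^{b_t}|x_0\,p_{t+1}(\lambda_t)|.$$

*If $h_t$ is small enough, then $x_{t+1}\ne0$ and $0\le\lambda_t-\lambda_{t+1}\le Kh_t^2$. If in addition $\lambda_{t+1}\in I$, then*

$$|b_{t+1}-b_t|\le Kh_t^2\Big(1+\max_{[\lambda_{t+1},\lambda_t]}\big|(\log|p_{t+1}|)'\big|\Big).$$

*Proof.* The hypothesis gives $h_t\le K|f_{\rho_t}(\lambda_t)x_t|$, which is the first bound. Lemma 6 then gives the bound on $\lambda_t-\lambda_{t+1}$, together with $x_{t+1}=f_{\rho_t}(\lambda_t)x_t(1+O(h_t^2))$. Hence

$$b_{t+1}-b_t=O(h_t^2)+\log|p_{t+1}(\lambda_t)|-\log|p_{t+1}(\lambda_{t+1})|,$$

and the mean value theorem finishes the proof. ∎

### D.2 SAM Drifts at a Linear Rate

*Proof of Theorem 4(1).* A SAM step is a USAM step with radius $\rho/\|\nabla\mathcal L\|$, and $\|\nabla\mathcal L\|=\lambda|x|(1+O(x^2))$. For $0<|x|\le\rho$ and $\lambda\in J$, Lemma 6 therefore applies with $h=O(\rho)$. It gives

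$$x^+=(1-\eta\lambda)x-\eta\lambda\rho\operatorname{sign}x+O(\rho^3),\qquad\lambda-\lambda^+=2\eta\lambda(|x|+\rho)^2+O(\rho^4).$$

We claim that $\frac12\eta^2\alpha^2\rho\le|x_t|\le\eta\lambda_t\rho$. This holds at $t=0$, since $\varepsilon=\eta\alpha\rho$. If it holds at time $t$, then

$$|x_{t+1}|=\eta\lambda_t\rho-(1-\eta\lambda_t)|x_t|+O(\rho^3).$$

The right side is at least $\eta^2\alpha^2\rho-O(\rho^3)$. It is at most $\eta\lambda_t\rho-c\rho+O(\rho^3)$, which is below $\eta\lambda_{t+1}\rho$ for small $\rho$. This proves the claim while $\lambda_t\in J$.

Each step thus lowers $\lambda_t$ by $\Theta(\varepsilon^2)$. The total decrease is at most $Kc_1$, so $\lambda_t$ stays in $J$ up to time $T$ if $c_1$ is small. ∎

### D.3 USAM Drifts at a Square-Root Rate

*Proof of Theorem 4(2).* Choose $d>0$ so that the closed $3d$-neighborhood of $J'$ lies in $J$. Let $I$ be the closed $2d$-neighborhood of $J'$.

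**Step 1: the linear prediction varies on the scale $T^{-1/2}$.** Write

$$f_\rho(\lambda)=\eta\lambda^2(u(\lambda)-\rho),\qquad u(\lambda)=\frac{1-\eta\lambda}{\eta\lambda^2}.$$

The function $u$ is strictly decreasing on $J$, so $u(I)$ is a compact subset of the interior of $u(J)$. Persistence says that $\rho_t\notin u(J)$. Hence $|f_{\rho_t}|\ge c(1+\rho_t)$ on $I$, and Lemma 7 applies.

Since $|f_\rho'|,|f_\rho''|\le K(1+\rho)$, the functions $Z_t$ of Appendix B.1 satisfy $Z_t''\le KT$ on $I$ for $t\le T$. For $\lambda$ within $d$ of $J'$, Taylor's theorem gives

$$0\le Z_t\Big(\lambda\pm\frac d{\sqrt T}\Big)\le Z_t(\lambda)\pm\frac d{\sqrt T}Z_t'(\lambda)+K.$$

Therefore

$$|Z_t'(\lambda)|\le K\sqrt T\,(1+Z_t(\lambda)).\tag{11}$$

Integrating the derivative of $\log(1+Z_t)$, we find a constant $\gamma\in(0,d]$ such that

$$\frac12\le\frac{1+Z_t(\lambda)}{1+Z_t(\lambda_0)}\le2\qquad\text{for }\lambda_0\in J',\quad|\lambda-\lambda_0|\le\frac{\gamma}{\sqrt T}.\tag{12}$$

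**Step 2: the exceptional set.** Let $W=\sum_{t=1}^Te^{-Z_t/2}$. By (6), $\int_JW\le K\sqrt T$. So $W(\lambda_0)\le A\sqrt T$ outside a set of measure at most $K/A$. Fix such a $\lambda_0\in J'$.

**Step 3: induction.** We show that, for all $t\le T$,

$$|b_t|\le1,\qquad0\le\lambda_0-\lambda_t\le\gamma/\sqrt T.\tag{13}$$

This is clear at $t=0$. Suppose it holds up to a time $t<T$. For $s\le t$, Lemma 7 and (12) give

$$h_s^2\le K\varepsilon^2e^{-2Z_{s+1}(\lambda_s)}\le K\varepsilon^2e^{-Z_{s+1}(\lambda_0)}.$$

In particular, $h_s$ is small when $c_1$ is small. Summing over $s$,

$$\lambda_0-\lambda_{t+1}\le K\varepsilon^2W(\lambda_0)\le KA\varepsilon^2\sqrt T\le Kc_1/\sqrt T.\tag{14}$$

For small $c_1$, this gives the second part of (13) at time $t+1$. We may now apply the last bound of Lemma 7, together with (11) and (12):

$$|b_{t+1}|\le K\varepsilon^2\sqrt T\sum_{s=1}^{T}(1+Z_s(\lambda_0))e^{-Z_s(\lambda_0)}\le K\varepsilon^2\sqrt T\,W(\lambda_0)\le Kc_1.$$

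The constants $K$ do not depend on $c_1$, so a small $c_1$ closes the induction. Inequality (14) is the required bound on the drift, and (13) gives $|x_t|\le eM\varepsilon$. ∎

*Proof of Theorem 4(3).* For $\rho_t\ge0$, we have $(1+\rho_t\lambda_t)^2x_t^2\ge ch_t^2$. Lemma 6 then gives $\lambda_t-\lambda_{t+1}\ge cx_t^2$.

At each of the $\lfloor\sqrt T\rfloor$ times in (9), $Z_t(\lambda_0)\le K$. By (12) and (13), $|x_t|\ge c\varepsilon$ at these times. Summing proves the bound for large $T$. For bounded $T$, the first step suffices. ∎

## E Omitted Proof for Negative Radii

### E.1 One Block on a Quadratic Loss

Put $z=1-\eta\lambda$. The radius (5) has multiplier

$$f_\rho(\lambda)=z+\frac{(1-z)^2}{2-2\cos\varphi}=\frac{(z-e^{i\varphi})(z-e^{-i\varphi})}{2-2\cos\varphi}\ge0.\tag{15}$$

Each interval $((j-1)\pi/n,\,j\pi/n)$, for $1\le j\le n$, contains exactly one angle $\varphi$ of the block. The $2n$ numbers $e^{\pm i\varphi}$ are the zeros of $z^{2n}-z^n+1$. Evaluating this polynomial at $z=1$ shows that the denominators in (15) have product $1$.

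Let $P_j$ be the product of the first $j$ multipliers of the block. Then

$$P_n=1-z^n+z^{2n},$$

which lies in $[3/4,1]$ when $|z|\le1$, because $n$ is even.

By (15), the multipliers are positive and nondecreasing along the block. So $j\mapsto\log P_j$ is convex. It is nonpositive at $j=0$ and $j=n$, and therefore $P_j\le1$ for all $j$. This proves Theorem 5(1).

Now let $I=[\lambda_*/2,\lambda_0]$, and choose $\bar z<1$ with $|z|\le\bar z$ on $I$. We record three estimates on $I$, with constants independent of $n$.

1. The numerator of the last expression in (15) is at least $(1-\bar z)^2$, and $|\rho|\ge\eta/4$. Hence $f_\rho\ge c(1+|\rho|)$ and $|(\log f_\rho)'|\le K$.

2. At least $n/6$ of the angles satisfy $\varphi\ge2\pi/3$, and they come first in the block. Their multipliers are at most $(1+z+z^2)/3\le1-c$. So $\log P_j\le-cn$ for some $j$, and convexity gives
$$P_j\le e^{-c\min(j,\,n-j)}\qquad(0\le j\le n).\tag{16}$$

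3. We have $|(\log P_n)'|\le Kn\bar z^{\,n-1}\le K$. Summing the derivative bound in the first estimate from the nearer end of the block gives
$$|(\log P_j)'|\le K\big(1+\min(j,n-j)\big).\tag{17}$$

### E.2 One Block on the Single-Neuron Network

Start a block at $(x,\sqrt\lambda)$, with $\lambda\in[\lambda_*,\lambda_0]$ and $x\ne0$ small. Apply Lemma 7 to this block alone, so that $P_j$ takes the place of $p_t$.

As long as $|b_j|\le1$ and the sharpness stays in $I$, (16) gives

$$h_j^2\le Kx^2e^{-c\min(j+1,\,n-j-1)}.$$

These bounds sum to at most $Kx^2$, even after multiplication by the factor in (17). By Lemma 7, the decrease in sharpness and the total change of $b_j$ are both at most $Kx^2$. Hence both conditions hold throughout the block by induction, provided that $|x|$ is below a threshold independent of $n$.

The first step of the block has $|\rho|\le\eta/3$, so $1+\rho\lambda\ge1/3$. By Lemma 6, this step alone lowers the sharpness by at least $cx^2$. The values $x'$ and $\lambda'$ at the end of the block therefore satisfy

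$$cx^2\le\lambda-\lambda'\le Kx^2,\qquad\big|\log|x'/x|\big|\le Kx^2+K\bar z^{\,n}.\tag{18}$$

Within the block, the first coordinate never exceeds $e|x|$ in absolute value.

### E.3 Summing Over Blocks

Let $x^{(k)}$ be the first coordinate at the start of block $k$. In (18), the term $Kx^2$ in the second bound is at most a constant times $\lambda-\lambda'$. Summing over blocks that start above sharpness $\lambda_*$ gives

$$\big|\log|x^{(k)}/\varepsilon|\big|\le K\lambda_0+K\sum_{i\ge1}\bar z^{\,n_i}.$$

The series converges because $n_i\ge2\log^2(i+1)$. For small $\varepsilon$, this bound keeps $x^{(k)}$ below the threshold of Appendix E.2, so it holds inductively until the sharpness reaches $\lambda_*$.

Thus $c\varepsilon\le|x^{(k)}|\le K\varepsilon$, and the first step of every block lowers the sharpness by at least $c\varepsilon^2$. No step raises it. The first $t$ steps contain the first steps of at least $ct/\log^2(t+1)$ blocks, which proves Theorem 5(2). ∎
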